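# Parametric Newton Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invariants of programs with parameters can be obtained as least solutions of parametric integer equations. Consider $n$ unknowns, each defined as the maximum of a constant and at most $r\ge2$ expressions. The parametric strategy iteration of Gawlitza, Schwarz and Seidl solves such a system in at most $(r+1)^n$ rounds.

We present a Newton iteration which needs only $(2\sqrt{r-1})^n$ rounds, up to a polynomial factor. Using the recent polynomial-time algorithms for mean-payoff games, we realize each round with polynomially many parametric operators, for any number of parameters. The exponent of $r$ is thus halved. On some systems, max-strategy iteration needs $\Omega((2r-1)^{(n-1)/2})$ steps with any improvement rule. Under the Strong Exponential Time Hypothesis, essentially the same lower bound holds for all algorithms, provided one of the maxima may have arbitrarily many arguments.

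We also show that, with $k$ parameters and $m$ maximum, minimum and test operators, the least solution has $2^{O(km)}$ convex affine pieces. This is tight up to the constant in the exponent once $m$ exceeds a fixed multiple of $k$.

## 1 Introduction

A program is often analyzed before all of its constants are known. The analysis should then report each invariant as a function of the missing constants, the *parameters*. For interval analysis, this amounts to finding the least solution of a system of integer equations for all parameter settings at once.

**Example 1.** Consider the program

$$x=\mathbf p_1;\quad \mathbf{while}\ (*)\ \ x=\min(x+x,\mathbf p_2);$$

The best upper bound for $x$ at the loop head is the least solution of $x=\mathbf p_1\vee((x+x)\wedge\mathbf p_2)$. It equals $\mathbf p_2$ if $0<\mathbf p_1<\mathbf p_2$, and $\mathbf p_1$ otherwise. Once the lower approximation $\mathbf p_1$ is known, we may substitute it for one summand. The resulting equation $x=\mathbf p_1\vee((x+\mathbf p_1)\wedge\mathbf p_2)$ no longer adds two unknowns, and in this example it has the same least solution. ∎

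Gawlitza, Schwarz and Seidl [14] solve such systems by running max-strategy iteration [15, 16] for all parameter settings in parallel. Suppose there are $n$ unknowns and every maximum has at most $r$ non-constant arguments. Their Theorem 1 gives at most $(r+1)^n$ rounds, each with polynomially many evaluations of parametric operators. This bound is the number of all strategies. To our knowledge, no bound with a smaller exponent of $r$ has been obtained since, even without parameters.

In this paper, we repeat the substitution of Example 1 until the approximation is stable. For $r\ge2$, the number of rounds is at most a polynomial times

$$\bigl(2\sqrt{r-1}\,\bigr)^n$$

(Section 3). For $r=10$, for instance, $11^n$ becomes $6^n$. The reason is as follows. During a short stretch of rounds, some unknowns grow and the others rest. The choices at the growing unknowns cannot have occurred together earlier, and the choices at the resting unknowns can recur in this role only a few times. The stretch can therefore be charged to the smaller of the two sets.

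Each round amounts to an energy game, and these games have recently become solvable in polynomial time (Section 4). From this we obtain rounds with polynomially many parametric operators, which is the cost measure of [14, Theorem 1]. For a single parameter setting, we obtain a corresponding bound on the running time (Section 5).

Finally, we show that the exponent $n/2$ cannot be lowered, either for our iteration or for max-strategy iteration. Under the Strong Exponential Time Hypothesis this extends to all algorithms, if one maximum of unbounded arity is allowed. We also bound the number of affine pieces of the result from above and below (Section 6).

## 2 Basic Concepts

We use the equation systems of [14]. Let $\overline{\mathbb Z}=\mathbb Z\cup\{-\infty,\infty\}$, and write $\vee$ for maximum and $\wedge$ for minimum. The *test* $u;v$ equals $v$ if $u\ge0$, and $-\infty$ otherwise. Sums and scalar multiples with an argument $-\infty$ equal $-\infty$, and $0\cdot\infty=0$. Expressions are generated by

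$$e::=a\mid\mathbf p\mid-\mathbf p\mid x\mid e_1\wedge e_2\mid e_1+e_2\mid e_1;e_2\mid c\cdot e_1,$$

where $a\in\overline{\mathbb Z}$, $c\in\mathbb N$, $\mathbf p$ is one of $k$ parameters, and $x$ is one of $n$ unknowns. A system $\mathcal E$ has one equation

$$x=a_x\vee e_{x,1}\vee\dots\vee e_{x,r_x}\qquad(a_x\in\overline{\mathbb Z})$$

per unknown. We omit $a_x$ if it is $-\infty$, and write $\|\mathcal E\|$ for the bit size of $\mathcal E$. Our bounds are stated in terms of

$$\Gamma(\mathcal E)=\prod_{x:\ r_x\ge2}2\sqrt{r_x-1}.$$

If $r\ge2$ and all $r_x\le r$, then $\Gamma(\mathcal E)\le(2\sqrt{r-1})^n$.

A parameter setting $\pi\in\mathbb Z^k$ turns $\mathcal E$ into a system $\mathcal E_\pi$ of the form $\xi=F(\xi)$ with $F$ monotone. Its least solution $\mu$ is also the least assignment $\xi$ with $F(\xi)\le\xi$. The *least parametric solution* consists of these solutions for all $\pi$. A *parametric value* is a function $\mathbb Z^k\to\overline{\mathbb Z}$. A *parametric operator* is one of the above operators, applied pointwise to parametric values.

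It is convenient to *flatten* $\mathcal E$. We replace $0\cdot e$ by $(e+\infty);0$, introduce an auxiliary unknown for every subexpression, and realize the remaining scalar multiples by doubling and adding. Every equation then has one of the shapes

$$x=a,\quad x=\pm\mathbf p,\quad x=y\wedge z,\quad x=y+z,\quad x=y;z,\quad x=a_x\vee y_1\vee\dots\vee y_{r_x}.$$

We call $x$ an *atom* in the first two cases, and a *minimum*, *sum*, *test* or *maximum* in the others. The maxima are exactly the original unknowns. Flattening changes neither their least values nor $\Gamma(\mathcal E)$. Let $N=O(\|\mathcal E\|)$ be the number of symbols of the flat system.

## 3 Parametric Newton Iteration

Let $F$ be given by the flat system and let $\rho$ be an assignment. The *linearization* $F^\rho$ differs from $F$ only at sums and tests:

$$
\begin{aligned}
x=y+z:&\quad F^\rho_x(\xi)=
\begin{cases}
(\xi(y)+\rho(z))\vee(\rho(y)+\xi(z))&\text{if }\rho(y),\rho(z)\in\mathbb Z,\\
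\rho(y)+\rho(z)&\text{otherwise,}
\end{cases}\\
x=y;z:&\quad F^\rho_x(\xi)=\rho(y);\xi(z).
\end{aligned}
$$

The map $F^\rho$ is monotone and satisfies

$$F^\rho(\rho)=F(\rho),\qquad F^\rho(\xi)\le F(\xi)\ \text{ for }\xi\ge\rho.\tag{1}$$

Figure 1 shows the algorithm. All values are parametric, and all operations are pointwise.

```
ρ = {x ↦ −∞ | x an unknown};
do {
    old = ρ;
    ρ = least solution of  ξ = old ∨ F^old(ξ);
} while (old ≠ ρ);
output(ρ);
```

*Figure 1: Parametric Newton iteration.*

**Theorem 1.** *For every system $\mathcal E$, with any number of parameters, parametric Newton iteration terminates after $O(N^3\,\Gamma(\mathcal E))$ rounds and returns the least parametric solution.*

It suffices to prove this for each parameter setting separately. So fix $\pi$, and let $\rho_t$ be the assignment after $t$ rounds. We continue this sequence beyond termination.

**Lemma 1.** *For every $t$, the assignment $\rho_t$ is the least solution of $\xi=F(\xi)\wedge\rho_t$, and*

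$$\rho_t\le F(\rho_t)\le\rho_{t+1}\le\mu.$$

*In particular, $\rho_t=\rho_{t+1}$ implies $\rho_t=\mu$.*

*Proof.* By definition $\rho_t\le\rho_{t+1}$, so $F(\rho_t)=F^{\rho_t}(\rho_t)\le\rho_{t+1}$. If $\rho_t\le\mu$, then (1) gives $\rho_t\vee F^{\rho_t}(\mu)\le\mu$, and hence $\rho_{t+1}\le\mu$.

The first claim implies $\rho_t\le F(\rho_t)$, and it is trivial for $t=0$. Assume it for $t$, and let $\lambda$ be the least solution of $\xi=F(\xi)\wedge\rho_{t+1}$. Then $\rho_t\le\lambda\le\rho_{t+1}$. By (1) and monotonicity,

$$F^{\rho_t}(\lambda)\le F(\lambda)\wedge\rho_{t+1}=\lambda.$$

Thus $\rho_t\vee F^{\rho_t}(\lambda)\le\lambda$, which gives $\rho_{t+1}\le\lambda$. ∎

We next dispose of infinite values and tests. The *status* of $x$ at time $t$ records which of $\{-\infty\}$, $\mathbb Z_{<0}$, $\mathbb Z_{\ge0}$, $\{\infty\}$ contains $\rho_t(x)$. For a maximum, it also records whether $\rho_t(x)>a_x$. Each status changes at most four times. A time $t$ is *regular* if all statuses at $t$ and $t+1$ agree, and a *phase* is a maximal interval of regular times. There are at most $4N$ irregular times and at most $4N+1$ phases.

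Fix a phase, and let $V$ be the set of unknowns which are finite in it. By Lemma 1, $F_x(\rho_t)$ is finite for all $x\in V$ and all $t$ in the phase. A maximum $x\in V$ is *active* if $\rho_t(x)>a_x$. We assign *forms* to each $x\in V$:

| unknown | forms |
|---|---|
| atom | its constant value |
| sum $y+z$ | $y+z$ |
| test $y;z$ | $z$ |
| minimum $y\wedge z$ | each of $y,z$ that lies in $V$ |
| inactive maximum | $a_x$ |
| active maximum | each $y_i$ that lies in $V$ |

Forms contain only finite constants and unknowns from $V$. A *strategy* $\sigma$ chooses one form for every active maximum. The *$\sigma$-forms* of $x$ are the chosen form if $x$ is an active maximum, and all its forms otherwise. Strategies occur only in the analysis.

The graph $G_\sigma$ on $V$ has an edge from $x$ to $y$ for each $\sigma$-form $g$ of $x$ and each unknown $y$ in $g$. The weight of this edge at time $t$ is

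$$w_t(g,y)=g(\rho_t)-\rho_t(y).$$

It is either $0$ or the value of the other summand. Hence *weights never decrease*. We call $\sigma$ *positive on $B\subseteq V$ at time $t$* if every cycle of $G_\sigma$ inside $B$ has positive weight at that time. This property depends only on the choices of $\sigma$ in $B$, and it persists for the rest of the phase.

In Lemmas 2 to 5, $t$ is a time in the phase.

**Lemma 2.** *For every strategy $\sigma$ and every $x\in V$, there is a $\sigma$-form $g$ of $x$ with*

$$\rho_{t+1}(x)\ge g(\rho_t)\qquad\text{and}\qquad\rho_{t+1}(x)\ge\rho_{t+1}(y)+w_t(g,y)\ \text{ for all }y\text{ in }g.$$

*Proof.* For a minimum, take an argument of least value under $\rho_{t+1}$. It lies in $V$ because $t$ is regular. Every other unknown has only one $\sigma$-form. In each case, the inequalities follow from $\rho_{t+1}\ge F^{\rho_t}(\rho_{t+1})$ and $\rho_{t+1}\ge\rho_t$. ∎

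**Lemma 3.** *There is a strategy $\sigma_t$ such that*

1. *$\rho_t(x)\le g(\rho_t)$ for every $x\in V$ and every $\sigma_t$-form $g$ of $x$;*
2. *$\sigma_t$ is positive on $V$ at time $t$.*

*Proof.* Put $\eta_0=-\infty$ and $\eta_{j+1}=F(\eta_j)\wedge\rho_t$. All operators commute with suprema of ascending chains, so $\sup_j\eta_j=\rho_t$ by Lemma 1. For $x\in V$, there is therefore a least index $j(x)\ge1$ with $\eta_{j(x)}(x)=\rho_t(x)$.

Write $\eta=\eta_{j(x)-1}$, so that $F_x(\eta)\ge\rho_t(x)$. If $x$ is an active maximum, let $\sigma_t$ choose some $y_i$ with $\eta(y_i)\ge\rho_t(x)$. This $y_i$ lies in $V$, since $F_x(\rho_t)$ is finite. Now, for $x$ of any shape, every $\sigma_t$-form $g$ of $x$ satisfies

$$\rho_t(x)\le g(\eta)\le g(\rho_t).$$

This proves the first claim. It also shows that $w_t(g,y)\ge\rho_t(x)-\rho_t(y)$. Equality forces $g(\eta)=g(\rho_t)$, hence $\eta(y)=\rho_t(y)$, and hence $j(y)<j(x)$. So equality cannot hold on all edges of a cycle. Summing along the cycle proves the second claim. ∎

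We fix such a strategy $\sigma_t$ for every $t$ in the phase.

**Lemma 4.** *Let $\sigma$ be positive on $B\ne\emptyset$ at time $t$. Then some $z\in B$ has a $\sigma$-form $g$ which contains no unknown from $B$ and satisfies $\rho_{t+1}(z)\ge g(\rho_t)$.*

*Proof.* Choose a form for each $x\in B$ by Lemma 2. If each of them contained an unknown from $B$, we would find a cycle in $B$ whose edges satisfy $w_t(g,y)\le\rho_{t+1}(x)-\rho_{t+1}(y)$. Its weight would be at most $0$. ∎

Let $L=N+1$. A *window* is an interval $[s,s+L]$ inside the phase with $\rho_{s+L-1}\ne\rho_{s+L}$. It divides $V$ into the *growing* and the *resting* unknowns:

$$D=\{x\in V\mid\rho_s(x)<\rho_{s+L}(x)\}\ne\emptyset,\qquad A=V\setminus D.$$

**Lemma 5.** *Every window has the following properties.*

1. *If $t\le s$, then $\sigma_t$ and $\sigma_{s+L}$ do not agree on $D$.*
2. *If $t\ge s$ and $\sigma_t$ agrees with $\sigma_s$ on $A$, then $\rho_t$ agrees with $\rho_s$ on $A$.*

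*Proof.* For the first claim, suppose that they agree. Then $\sigma_{s+L}$ is positive on $D$ from time $t$ on. Put

$$B_j=\{x\mid\rho_{s+j}(x)<\rho_{s+L}(x)\}\subseteq D.$$

If $B_j\ne\emptyset$, apply Lemma 4 to $\sigma_{s+L}$ and $B_j$ at time $s+j$. Together with Lemma 3(1), it gives $z\in B_j$ and $g$ with

$$\rho_{s+j+1}(z)\ge g(\rho_{s+j})=g(\rho_{s+L})\ge\rho_{s+L}(z).$$

Thus $B_{j+1}\subsetneq B_j$. It follows that $B_N=\emptyset$, which contradicts $\rho_{s+L-1}\ne\rho_{s+L}$.

For the second claim, let $x\in A$. Take the form $g_x$ which Lemma 2 provides for $\sigma_s$ at time $s+L-1$. By Lemma 3(1),

$$\rho_s(x)=\rho_{s+L}(x)\ge g_x(\rho_{s+L-1})\ge g_x(\rho_s)\ge\rho_s(x).$$

Hence $g_x(\rho_s)=\rho_s(x)$, and $w_s(g_x,y)=\rho_s(x)-\rho_s(y)$ for every $y$ in $g_x$. Since weights never decrease, Lemma 2 also gives

$$\rho_s(x)\ge\rho_{s+L}(y)+\rho_s(x)-\rho_s(y).$$

Therefore $y\in A$. A cycle formed by the edges of the forms $g_x$ would have weight $0$ at time $s$. By Lemma 3(2), there is no such cycle. Induction along these edges, with Lemma 3(1) for $\sigma_t$, now yields

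$$\rho_s(x)\le\rho_t(x)\le g_x(\rho_t)=g_x(\rho_s)=\rho_s(x)$$

for all $x\in A$. ∎

*Proof of Theorem 1.* Consider a family of windows in one phase, any two of which share at most an endpoint. We show that it has at most $(2N+1)\,\Gamma(\mathcal E)$ members.

Let $Q$ be the set of active maxima with $r_x\ge2$. For $S\subseteq V$, put

$$R(S)=\prod_{x\in S\cap Q}(r_x-1).$$

A *pattern* assigns to each $x\in Q$ an index in $\{1,\dots,r_x\}$ or the symbol $*$. Its *mass* is the product of the numbers $r_x-2$ over all starred $x$. The total mass of all patterns is

$$\prod_{x\in Q}(2r_x-2)=2^{|Q|}R(V)\le\Gamma(\mathcal E)\sqrt{R(V)}.\tag{2}$$

We regard a strategy as a pattern without stars. Let $P(\sigma,S)$ consist of the patterns obtained from $\sigma$ by starring any subset of $Q\setminus S$. This set has mass $R(V\setminus S)$. If $P(\sigma,S)$ and $P(\sigma',S')$ intersect, then $\sigma$ and $\sigma'$ agree on $S\cup S'$.

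Since $R(A)R(D)=R(V)$, every window falls under one of two cases.

*Case 1: $R(A)\ge\sqrt{R(V)}$.* Assign to the window the set $P(\sigma_{s+L},D)$, which has mass $R(A)$. The sets of two different windows are disjoint, by Lemma 5(1) applied to the later one. By (2), there are at most $\Gamma(\mathcal E)$ such windows.

*Case 2: $R(D)>\sqrt{R(V)}$.* Assign to the window the set $P(\sigma_s,A)$, which has mass $R(D)$. Also assign to it the pair $(z,g)$ which Lemma 4 provides for $\sigma_s$ and $D$ at time $s$. There are at most $N$ possible pairs.

Suppose that three windows, starting at $s<s'<s''$, have the same pair and a common pattern. All unknowns of $g$ rest in the first window. By Lemmas 3(1) and 5(2),

$$\rho_{s''}(z)\le g(\rho_{s''})=g(\rho_s)\le\rho_{s+1}(z).$$

This is impossible, because $z$ grows in the second window. So, for each pair, every pattern is used at most twice. By (2), there are at most $2N\,\Gamma(\mathcal E)$ such windows.

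The times with $\rho_t\ne\rho_{t+1}$ form an initial segment of the phase. Cutting this segment into windows shows that its length is $O(N^2\,\Gamma(\mathcal E))$. Summing over all phases and irregular times gives the bound on the rounds. Correctness follows from Lemma 1. ∎

## 4 Difference Systems

In a *difference system*, each right-hand side is a maximum or a minimum of *terms*. A term is a constant from $\overline{\mathbb Z}$, or has the shape $y+w$ with $w\in\mathbb Z$. The system solved in a round of Figure 1 is of this kind once every minimum has received one more auxiliary unknown.

We use the following known result.

**Fact.** *Consider a finite graph without dead ends, with two kinds of vertices and with integer edge weights $w(x,y)$ in binary. Let $f$ be the least map from the vertices to $\mathbb N\cup\{\infty\}$ such that $f(x)\ge f(y)+w(x,y)$ holds for some edge leaving each vertex of the first kind, and for all edges leaving each vertex of the second kind. Given $x$ and a number $c$ in binary, one can decide $f(x)\le c$ in deterministic polynomial time.*

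Indeed, $f$ is the minimal initial credit in the energy game with weights $-w$ [2]. Whether a given credit suffices reduces in polynomial time to mean-payoff games [1]. These were shown in 2026 by OpenAI to be solvable in deterministic polynomial time. We refer to Comin [4, Theorem 1] for a proof with explicit bounds.

**Lemma 6.** *The least solution of a difference system can be computed in polynomial time. Each of its finite components is the sum of numbers at distinct positions of the system, and such positions can be found in polynomial time.*

*Proof.* Let there be $d$ unknowns, and let $W$ bound the absolute values of the finite numbers. Call a term *tight* if, in the least solution, it has the same value as its left-hand side.

Let $x$ be finite, and let $S$ be the set of unknowns reachable from $x$ through tight terms. Suppose no member of $S$ has a tight constant term. Decrease all members of $S$ by $1$. Their tight terms decrease by $1$, and their other terms in a maximum were already smaller by at least $1$. So no right-hand side exceeds its left-hand side, which contradicts minimality. Hence a simple path of tight terms leads from $x$ to a constant. This path provides the positions, and it shows that finite values lie in $[-dW,dW]$.

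It remains to compute the solution. In value iteration from $-\infty$, the set of unknowns above $-\infty$ after a step depends only on that set before the step. So $d$ steps identify the unknowns with value $-\infty$. Delete them, together with all terms of value $-\infty$.

Shift the remaining values by $dW$. Represent a finite constant $a$ by an edge of weight $a+dW$ to a new vertex with a loop of weight $0$. Represent $\infty$ by an edge to a new vertex with a loop of weight $1$. The shifted least solution is then the map $f$ of the Fact, and binary search in $[0,2dW]\cup\{\infty\}$ determines it. ∎

## 5 Implementing Parametric Newton Iteration

Lemma 6 works on the bits of its input, whereas a parametric value is unbounded and can only be added and compared. We bridge this gap with the rounding method of Frank and Tardos [12].

An *additive circuit* computes with integers. Its gates are constants, $u+v$, $-u$, and the conditional "if $u\ge0$ then $v$ else $w$". Such circuits can simulate Boolean circuits. They can also multiply an arbitrary integer by a number whose bits are given, by doubling and adding. We encode an element of $\overline{\mathbb Z}$ by an integer and two flag bits.

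Each gate costs a constant number of parametric operators. To see this, carry $-u$ along with every $u$, starting from $\mathbf p$ and $-\mathbf p$, and express the conditional as

$$(u;v)\vee\bigl(((-u)+(-1));w\bigr).$$

**Lemma 7.** *One round of Figure 1 is computed by an additive circuit which can be constructed in time polynomial in $\|\mathcal E\|$.*

*Proof.* The shape of the difference system is determined by the flags and signs of the current values, which are available as bits. Let $w\in\mathbb Z^q$, with $q=O(N)$, list its finite numbers, with $0$ at unused positions. Put $K=2q+1$. We first compute the bits of a vector $\bar w\in\mathbb Z^q$ of polynomial length such that

$$\operatorname{sign}(b\cdot w)=\operatorname{sign}(b\cdot\bar w)\qquad\text{for all }b\in\mathbb Z^q\text{ with }\|b\|_1\le K.\tag{3}$$

Let $\varepsilon=1/(4K)$ and $H=2^{q^2}\varepsilon^{-q}$. Given $\alpha\in\mathbb Q^q$, the algorithm of [19] finds in polynomial time an integer $1\le h\le H$ and a vector $v\in\mathbb Z^q$ with $\|h\alpha-v\|_\infty\le\varepsilon$.

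Start with $w^1=w$, and do the following for $j=1,\dots,q$. If $w^j=0$, put $v^j=w^{j+1}=0$. Otherwise, let $M=\|w^j\|_\infty$. Binary long division uses only doubling, comparison and subtraction. In polynomially many steps, it yields the bits of a vector $\alpha$ with $\|\alpha-w^j/M\|_\infty\le\varepsilon/H$. Compute $h$ and $v^j$ for this $\alpha$ by a Boolean circuit, and put

$$w^{j+1}=h\,w^j-M\,v^j.$$

Then $\|w^{j+1}\|_\infty\le M/(2K)$ and $\|v^j\|_\infty\le H$. If $w^j_i\in\{0,M,-M\}$, then $w^{j+1}_i$ is a multiple of $M$, and so it vanishes. The support therefore shrinks at each step, and $w^{q+1}=0$.

For $\|b\|_1\le K$ and $w^j\neq0$, we have

$$h\,(b\cdot w^j)=M\,(b\cdot v^j)+b\cdot w^{j+1},\qquad|b\cdot w^{j+1}|\le M/2.$$

So $b\cdot w$ has the sign of the first non-zero $b\cdot v^j$, and it is zero if there is none. Consequently, $\bar w=\sum_j(KH+1)^{q-j}v^j$ satisfies (3).

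Now apply Lemma 6, as a Boolean circuit, to the system with the numbers $\bar w$. It returns a symbolic assignment $\beta$, which maps each unknown to $\pm\infty$ or to a linear function with coefficients in $\{0,1\}$, such that $\beta(\bar w)$ is the least solution. The circuit outputs $\beta(w)$.

By (3), $\beta(w)$ solves the system with the numbers $w$. Let $\beta'(w)$ be the least solution of that system, written symbolically by Lemma 6. By (3), $\beta'(\bar w)$ is a solution for $\bar w$, so $\beta(\bar w)\le\beta'(\bar w)$. Using (3) once more gives $\beta(w)\le\beta'(w)$. Thus the output is the least solution. ∎

**Lemma 8.** *Let $W\ge1$ bound the absolute values of the finite constants of the flat system $\mathcal E_\pi$. Then all finite values $\rho_t(x)$ have $O(N\log N+\log W)$ bits.*

*Proof.* Let $t$ be regular. Apply Lemma 4 repeatedly to $\sigma_t$, starting from $B=V$ and removing $z$ each time. By Lemma 3(1), each removed value is at most a constant, an earlier removed value, or the sum of two earlier ones. So all finite values at time $t$ are at most $2^NW$.

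Let $W_t$ be the maximum of $2^NW$ and all finite $|\rho_t(x)|$. If $t$ and $t+1$ are regular, then $W_{t+1}\le W_t$, because values do not decrease. In each of the $O(N)$ other rounds, Lemma 6 gives $W_{t+1}=O(N)\cdot W_t$. ∎

Theorem 1 and Lemmas 6 to 8 together give our main result. Its second part follows by unrolling the loop.

**Theorem 2.** *Let $\mathcal E$ be a system of integer equations with any number of parameters.*

1. *The least parametric solution is computed with $\Gamma(\mathcal E)\cdot\|\mathcal E\|^{O(1)}$ evaluations of parametric operators.*
2. *In time $\Gamma(\mathcal E)\cdot\|\mathcal E\|^{O(1)}$, one can construct a system without cyclic dependencies which defines this solution.*
3. *For a given parameter setting $\pi$, the least solution of $\mathcal E_\pi$ is computed in deterministic time $\Gamma(\mathcal E)\cdot\|\mathcal E_\pi\|^{O(1)}$.*

*If there are $n$ unknowns and all $r_x\le r$, where $r\ge2$, then $\Gamma(\mathcal E)$ may be replaced by $(2\sqrt{r-1})^n$.* ∎

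The main gain is for $r\ge3$, where $2\sqrt{r-1}<r$. The smaller step from $r+1$ to $r$ needs no new algorithm, since strategy iteration never returns to a constant argument.

As in [14, Theorem 1], the first part counts operators. It does not bound the size of an explicit list of affine pieces. That size is the subject of Theorem 4.

## 6 Lower Bounds and Fragmentation

All our examples use one folding construction. It extends Example 4 of [14], which is due to Barth.

Let $\operatorname{tri}_h(s)$ be the distance from $s$ to the nearest multiple of $2h$. Fix a base $b$ and a depth $q$, and put $h_j=2b^{q-j}$. Suppose that $u_0$ and $v_0$ have the values $\tau+f$ and $\tau-f$, where $0\le f\le h_0$. Put $f_j=\operatorname{tri}_{h_j}(f)$. Then $f_0=f$ and $f_j=\operatorname{tri}_{h_j}(f_{j-1})$.

For $b=2r-1$, define

$$
\begin{aligned}
u_j&=\bigvee_{i=0}^{r-1}\bigl((u_{j-1}-2ih_j)\wedge(v_{j-1}+(2i+2)h_j)\bigr),\\
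v_j&=\bigvee_{i=0}^{r-1}\bigl((u_{j-1}-2ih_j)\wedge(v_{j-1}+2ih_j)\bigr).
\end{aligned}\tag{4}
$$

For $b=2$, define

$$u_j=u_{j-1}\wedge(v_{j-1}+2h_j),\qquad v_j=v_{j-1}\vee(u_{j-1}-2h_j).\tag{5}$$

In both cases, induction gives $u_j=\tau+f_j$ and $v_j=\tau-f_j$. For (4), note that the $i$th arguments equal $\tau+h_j-|f_{j-1}-(2i+1)h_j|$ and $\tau-|f_{j-1}-2ih_j|$.

A level of (4) costs two unknowns. A level of (5) needs only one, since $u_j$ can be written out as an expression with $O(j)$ symbols. Accordingly, put

$$\gamma_2=2,\qquad\gamma_r=\sqrt{2r-1}\quad(r\ge3).$$

For a choice $\sigma$ of one argument in each maximum, constants included, let $F_\sigma$ be the resulting map. By a *max-strategy iteration* we mean a chain $\xi_0\le\dots\le\xi_d=\mu$ with $\xi_0(x)=a_x$, in which any two consecutive members satisfy $\xi\le F_\sigma(\xi)$ for a common $\sigma$. This covers the algorithm of [14] with any improvement operator.

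The Strong Exponential Time Hypothesis (SETH) [17] asserts that for every $\delta<1$ there is a $\kappa$ such that $\kappa$-SAT with $\nu$ variables cannot be decided in time $O(2^{\delta\nu})$.

**Theorem 3.** *Fix $r\ge2$.*

1. *For infinitely many $n$, there is a parameter-free system of polynomial size, with $n$ unknowns and all $r_x\le r$, on which Newton iteration and every max-strategy iteration take $\Omega(\gamma_r^{\,n-1})$ steps.*
2. *Assume SETH and let $0<\varepsilon<1$. No deterministic algorithm computes least solutions in time $\gamma_r^{(1-\varepsilon)n}\|\mathcal E\|^{O(1)}$ for all parameter-free systems in which all unknowns but one satisfy $r_x\le r$.*

*Proof.* Use (5) if $r=2$, and (4) otherwise. Add an unknown $T$, and let $u_0$ and $v_0$ be the expressions $2\cdot T$ and $0$. If $T$ has the value $\tau\in[0,h_0]$, then $f=\tau$. Moreover, $b^q=\gamma_r^{\,n-1}$.

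Let $G(\tau)$ be the value of the right-hand side of $T$ when all other unknowns are evaluated at $T=\tau$. Then $\mu(T)$ is the least $\tau$ with $G(\tau)\le\tau$.

For the first claim, take

$$T=0\vee\bigl((u_q+1)\wedge h_0\bigr).$$

Since $0\le f_q\le2$, we have $\mu(T)=h_0=2b^q$, and $G(\tau)\le\tau+3$ for all $\tau\ge0$.

A choice $\sigma$ turns $G$ into a function $G_\sigma(\tau)=(2\tau-\alpha)\wedge\beta\le G(\tau)$, with $\alpha,\beta\in\overline{\mathbb Z}$. Let $\tau_1\le\tau_2$ be the values of $T$ in two consecutive members of the chain. Both satisfy $\tau\le G_\sigma(\tau)$, so $\alpha\le\tau_1$ and $\beta\ge\tau_2$. At $\tau=\lceil(\tau_1+\tau_2)/2\rceil$, we obtain $\tau_2\le G_\sigma(\tau)\le\tau+3$. Hence each step increases $T$ by at most $7$.

For Newton iteration, let $\tau=0\vee\rho_t(T)$. Define $\xi(T)=\tau+6$, and evaluate all other unknowns at $T=\tau+3$. Then $\rho_t\le\xi$, because $\rho_t\le F(\rho_t)$. Also $F^{\rho_t}(\xi)\le\xi$, because $T$ is read only by sums $T+T$, whose linearizations are at most $2\tau+6$, and $G(\tau+3)\le\tau+6$. Hence $\rho_{t+1}(T)\le\tau+6$.

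For the second claim, associate with each odd $\tau\in[0,h_0]$ the digits $d_j=\lfloor f_{j-1}/h_j\rfloor$ for $j=1,\dots,q$. All $f_j$ are odd, $f_q=1$, and $f_{j-1}$ is determined by $d_j$ and $f_j$. So the $b^q$ odd values correspond bijectively to the strings in $\{0,\dots,b-1\}^q$.

Choose $\ell$ such that $\lambda=\lfloor\ell\log_2b\rfloor\ge(1-\varepsilon/2)\,\ell\log_2b$. Given a $\kappa$-CNF with $\nu$ variables, let $q=\ell\lceil\nu/\lambda\rceil$. Map each block of $\ell$ digits surjectively onto the assignments of $\lambda$ variables. The violation of a clause is then a disjunction of at most $b^{\kappa\ell}$ conditions "$d_j=c_j$ for all $j\in J$". For odd $\tau$, such a condition holds exactly if

$$\bigwedge_{j\in J}\bigl((u_{j-1}-c_jh_j)\wedge(v_{j-1}+(c_j+1)h_j)\bigr)$$

exceeds $\tau$. Let $e$ range over these expressions and over $u_q-1$ and $v_q+1$. One of the last two exceeds $\tau$ exactly if $\tau$ is even. Take

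$$T=0\vee\bigvee_e\bigl(e\wedge(T+1)\wedge h_0\bigr).$$

For $0\le\tau<h_0$, we have $G(\tau)\le\tau$ exactly if $\tau$ is odd and encodes a satisfying assignment. So the formula is satisfiable exactly if $\mu(T)<h_0$.

The system has polynomial size, and $b^{(1-\varepsilon)q}=O(2^{\delta\nu})$ with $\delta=(1-\varepsilon)/(1-\varepsilon/2)<1$. Since $\delta$ does not depend on $\kappa$, the assumed algorithm would contradict SETH. ∎

Theorem 2 solves the systems of the second claim in time $(2\sqrt{r-1})^n\|\mathcal E\|^{O(1)}$, because the exceptional maximum contributes only a polynomial factor to $\Gamma(\mathcal E)$. The two bases agree for $r=2$, and they always differ by a factor below $\sqrt2$. In particular, under SETH, $\Gamma(\mathcal E)$ in Theorem 2(3) cannot be replaced by $\Gamma(\mathcal E)^{1-\varepsilon}$.

We turn to explicit representations. A subset of $\mathbb Z^k$ is *convex* if it contains all integer points of its convex hull. Consider the partitions of $\mathbb Z^k$ into convex sets on which every component of the least parametric solution is affine or constantly $\pm\infty$. The *fragmentation* of $\mathcal E$ is the least size of such a partition. A *region tree* [14] stores such a partition as a decision tree over ordered linear inequalities, without empty leaves.

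Let $m=m_\vee+m_\wedge+m_;$ count the binary operators $\vee$, $\wedge$ and $;$ in $\mathcal E$, where $m_\vee=\sum_xr_x$. Theorem 2 of [14] gives the bound $2^{d(m_\vee+(n+1)m_\wedge+m_;)}$, which also covers intermediate results. Here $d$ is the number of strategies visited, and this can be exponential. For the final result, $d$ is not needed.

**Theorem 4.** *Let $k,m\ge1$.*

1. *The fragmentation of $\mathcal E$ is $2^{O(km)}$. A region tree of this size can be computed in time $2^{O(km)}k^{O(k)}\|\mathcal E\|^{O(1)}$.*
2. *There is a constant $C$ such that, whenever $m\ge Ck$, some system with $k$ parameters and at most $m$ such operators has fragmentation $2^{\Omega(km)}$.*

*Proof.* Fix $\pi$ and a time $t$ with $\rho_t=\mu$. By Lemmas 2 and 3(1), every finite unknown $x$ has a $\sigma_t$-form $g_x$ with $g_x(\mu)=\mu(x)$. By Lemma 3(2), these forms have no cyclic dependencies.

For every minimum, every test, and every maximum with $r_x\ge1$, record either its infinite value or its form $g_x$. The number of possible records is at most

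$$4^{m_\wedge}\,3^{m_;}\prod_{r_x\ge1}(r_x+3)\le4^m.$$

Replace the equations of the recorded unknowns by their records. The result is acyclic, since every cycle of the flat system passes through a maximum. Substitution then expresses each unknown as $\pm\infty$ or as an affine function of the parameters, with coefficients of polynomial length.

Enumerating all acyclic records thus yields at most $4^m$ symbolic assignments, and for every $\pi$ one of them evaluates to the least solution. Whether one of them is a solution at $\pi$ depends on the signs of $O(m)$ affine functions. Comparing two of them requires at most $m$ further signs, because all other unknowns depend monotonically on the recorded ones.

So the signs of $M=O(m\,16^m)$ affine functions determine a symbolic assignment which is the least solution. In dimension $k$, there are at most $\sum_{i\le k}2^i\binom Mi\le(2M+1)^k$ sign classes, and all of them are convex. To build the tree, test the corresponding $2M$ inequalities in order, and skip those which do not split the current region. Each emptiness check is an integer program in $k$ variables, which takes $k^{O(k)}$ times polynomial time [18].

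For the second claim, use (5) with the levels $j=1,\dots,q+1$, keeping the $u_j$ as unknowns. Since $h_{q+1}=1$, the value $f_{q+1}$ is the parity of $f$. Put $c_i=2ih_0$ for $i=1,\dots,k$, and $Z=c_k+1$. Add the equations

$$
\begin{aligned}
s_i&=c_i\vee(2\cdot T-c_i),\\
u_0&=T\vee\bigvee_i\bigl(\mathbf p_i+(c_i\wedge(2\cdot T-c_i))\bigr),\\
v_0&=T\wedge\bigwedge_i\bigl(s_i+(-\mathbf p_i)\bigr),\\
T&=0\vee\bigl(u_{q+1}\wedge(T+1)\wedge Z\bigr)\vee\bigl(s_1\wedge\dots\wedge s_k\wedge(T+1)\wedge Z\bigr).
\end{aligned}
$$

This system has $O(k+q)$ operators. Let $\pi\in[0,h_0]^k$ and $T=\tau$. Then $s_i=\tau+|\tau-c_i|$, $u_0=\tau+f$ and $v_0=\tau-f$, where

$$f=\max\bigl(0,\ \max_i(\pi_i-|\tau-c_i|)\bigr)\in[0,h_0].$$

At $\tau=c_i$ we have $f=\pi_i$. So, for $0\le\tau<Z$, the inequality $G(\tau)\le\tau$ holds exactly if $\tau=c_i$ for some $i$ with $\pi_i$ even. Hence $\mu(T)=Z$ exactly if all $\pi_i$ are odd.

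There are $2^{kq}$ such settings in the box. Suppose that two of them, $\pi$ and $\pi'$, lie in the same part. Then $\mu(T)=Z$ at all integer points between them. Let $w$ be $\pi'-\pi$ divided by the greatest common divisor of its entries. Then $w$ has an odd entry, so the intermediate point $\pi+w$ has an even one. This is a contradiction. The fragmentation is therefore at least $2^{kq}$, and we may take $q=\Omega(m)$. ∎

## 7 Related Work

Max-strategy iteration for integer equations is due to Gawlitza and Seidl [15, 16]. Its parametric version [14] is the closest predecessor of this paper. Monniaux [20] obtains parametric invariants over the rationals by quantifier elimination. Monniaux and Seidl [21] recently extended max-policy iteration to further operators and domains. Their termination argument again rests on the finiteness of the set of all policies.

Our linearization of sums is the max-plus instance of the differential in Newtonian program analysis [8]. Newton methods for real equations with minima or maxima appear in [7, 10]. What is new here is the bound on the number of rounds for integer systems with both operators.

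For energy games, Dorfman, Kaplan and Zwick halved the exponent of the deterministic running time [5], and later proved an $O(n2^n)$ bound for greedy strategy improvement [6]. These results and the polynomial algorithms [4] concern difference systems, and do not allow sums of two unknowns. The quasipolynomial algorithm of Chen, Gao, Li and Yannakakis [3] applies to arbitrary monotone maps on a grid, but the fixpoint it finds need not be the least one.

Friedmann [13] proved exponential lower bounds for particular improvement rules on games. Letting a least fixpoint scan all truth assignments is an idea used in [9] for maps given by Boolean circuits. Theorem 3 combines it with Barth's folding. The rounding in Lemma 7 is that of [12], and transfers from Boolean to additive computation were studied by Fournier and Koiran [11].

## 8 Conclusion

Linearizing sums while keeping all minima and maxima lowers the number of operator evaluations for parametric integer equations from $(r+1)^n$ to $(2\sqrt{r-1})^n$, up to polynomial factors, for every $r\ge2$. The exponent $n/2$ is optimal in the senses of Theorem 3.

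For $r\ge3$, the exact base between $\sqrt{2r-1}$ and $2\sqrt{r-1}$ remains open. It is also open whether the lower bound under SETH holds without the one wide maximum. The polynomial in Theorem 2 has a large degree, and we have not implemented the method. Theorem 1, however, does not depend on how the difference systems are solved, so an implementation may use any exact solver for energy games.
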